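# On the Finite Block-Length Cost of Bounded Gaussian Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-squared distortion lost when a rate-$R$, length-$n$ quantizer for the unit i.i.d. Gaussian source must keep its codewords in the ball of squared radius $n(1-D)+t$, where $D=2^{-2R}$. The loss is measured against the exactly optimal unbounded quantizer, for fixed $R>0$ and large $n$. Its order changes at $R_c=\frac12\log_2 3$. For $R>R_c$ and $0\le t\le cn$, the loss lies between $\frac cn e^{-Ct^2/n}$ and $\frac Cn e^{-ct^2/n}$, with constants depending on $R$. For $R<R_c$ it is $O(n^{-2})$ already at $t=0$, and for $R<1/2$ it also decays at least exponentially in $t$. The optimal codebooks themselves change at $R_c$: the squared norm of the quantizer output has variance $\Theta(n)$ above this rate and $O(1)$ below it. The case $R=R_c$ is left open.

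## I. Introduction

Rate-distortion theory identifies $D=2^{-2R}$ as the limiting distortion of a unit Gaussian source quantized at $R$ bits per sample. At block length $n$, an excess of order $(\ln n)/n$ is achievable [3]. The same order is exact for regular finite-alphabet sources [2]. Finite block-length results for the excess-distortion probability are given in [4].

Gong and Wang [1] derived computable bounds on the average distortion, including bounds for Gaussian codebooks confined to a ball. At $R=1/2$ they observed that their curves for squared radius $n(1-D)$ nearly coincide with those for unbounded codebooks. They attributed this to the typical set of the reproduction distribution, an explanation that does not depend on the rate. The true cost of the constraint is a difference between two unknown optimal values, and its size was left undetermined.

The closest other results concern random codebooks or fixed dimension. Zhou, Tan and Motani [5] showed that the spherical and i.i.d. Gaussian ensembles have the same dispersion but different excess-distortion exponents. Pronzato and Zhigljavsky [6] optimized the radial law of a random codebook and certified numerically that one sphere is best over a broad range of sizes. Pagès and Sagna [7] and Junglen [8] determined the growth of the largest codeword of an optimal quantizer in fixed dimension.

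In this paper, we compare the optimal bounded and unbounded codebooks directly. Let $\Pi_n(t)$ be the per-sample cost of the constraint $\|y\|^2\le n(1-D)+t$, and let $R_c=\frac12\log_23\approx0.792$. For fixed $R$ and large $n$ we prove the following.

- For $R>R_c$ and $0\le t\le cn$, we have $\frac cn e^{-Ct^2/n}\le\Pi_n(t)\le\frac Cn e^{-ct^2/n}$ (Theorems 4 and 5). At these rates, the observation of [1] therefore holds with accuracy $\Theta(1/n)$ and no better.
- For $R<R_c$, which includes the example of [1], the output $Y$ of every optimal unbounded quantizer satisfies
$$\mathbb E\big(\|Y\|^2-n(1-D)+D\ln n\big)^2=O(1).$$
A codeword drawn from the rate-distortion reproduction distribution would give order $n$ here. It follows that codebooks on a single sphere are optimal to within $O(n^{-2})$ (Theorem 9).
- For $R<1/2$, we have $\Pi_n(t)\le Cn^{-2-c}e^{-ct}$ for all $t\ge0$ (Theorem 9).

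The proofs borrow several tools. The statistic $G$ below and the gap between the two smallest distortions appear in [1]. Comparing the insertion and deletion of a codeword is a standard method in fixed dimension [7], [9]. The second variation of the distortion is due to Pollard [10]. The entropy argument in Theorem 8 is Ozarow's multiple-description converse [11], applied to two nearest codewords. The main new step combines these into a variance bound on the codeword norms that is uniform in the dimension.

Section II states the problem. Sections III and IV give the lower and upper bounds, and Section V concludes. Standard facts and two longer proofs are in the appendices.

## II. Background and Problem Statement

Let $X\sim\mathcal N(0,I_n)$ have pdf $p$, and put $\xi=\|X\|^2-n$. Fix $R>0$ and let $Q=\lfloor2^{nR}\rfloor$, so that $\frac12\le QD^{n/2}\le1$. Note that $R>R_c$ means $D<1/3$, and $R<1/2$ means $D>1/2$. The positive constants $c,C$ depend only on $R$ unless stated otherwise, and may change from line to line. All statements are for $n$ sufficiently large.

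For a finite codebook $\mathcal Y$, let $r(x)=\min_{y\in\mathcal Y}\|x-y\|$, and let $F(\mathcal Y)=\mathbb E\,r(X)^2$ be its total distortion. As in [1], define
$$G(x)=\frac{r(x)^2}{2D}-\frac{\|x\|^2}{2}.$$
If $|\mathcal Y|\le Q$, then
$$\mathbb E e^{-G}\le\sum_{y\in\mathcal Y}\int(2\pi)^{-n/2}e^{-\|x-y\|^2/(2D)}dx\le QD^{n/2}\le1.\tag{1}$$
Hence $F(\mathcal Y)=nD+2D\,\mathbb EG\ge nD$.

Let $F_n$ be the minimum of $F$ over $|\mathcal Y|\le Q$. The rate-distortion theorem [13] gives $F_n=nD+o(n)$. For $R_m^2=n(1-D)+t$, define
$$\Pi_n(t)=\frac1n\Big(\inf\big\{F(\mathcal Y):|\mathcal Y|\le Q,\ \|y\|\le R_m\text{ for all }y\in\mathcal Y\big\}-F_n\Big).$$
Define $\Pi_n^{s}$ in the same way over *spherical* codebooks, whose codewords share one freely chosen norm.

An *optimal codebook* is one attaining $F_n$. Optimal codebooks exist and have $Q$ distinct codewords $y_j$. Their closed nearest-neighbor regions $\mathcal R_j$ have probabilities $P_j>0$, and the output $Y$ satisfies the centroid condition $\mathbb E[X|Y]=Y$ [12, Section 4]. Consequently, moving each $y_j$ by $v_j$ while keeping the regions fixed raises the distortion by exactly
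$$\sum_jP_j\|v_j\|^2.\tag{2}$$

Write $A=\|Y\|^2$ and $A_j=\|y_j\|^2$. The costs above are related to $A$ as follows.

**Theorem 1.** For every optimal codebook and every $t\ge0$,
$$A=\mathbb E\big[(1-D)\|X\|^2-2DG\,\big|\,Y\big],\tag{3}$$
$$\Pi_n(t)\le\frac{\mathbb E(A-R_m^2)_+^2}{nR_m^2},\qquad \Pi_n(0)\le\Pi_n^s\le\frac{\operatorname{Var}A}{n\,\mathbb EA}.\tag{4}$$

*Proof.* The centroid condition gives $\mathbb E[\|X\|^2|Y]=A+\mathbb E[r^2|Y]$. Substituting $r^2=D\|X\|^2+2DG$ gives (3).

Move the codewords radially into the ball of squared radius $\rho=R_m^2$, or onto the sphere of squared radius $\rho=\mathbb EA$. Then (2) and $|\sqrt A-\sqrt\rho|\le|A-\rho|/\sqrt\rho$ give the first and last inequalities in (4).

A spherical codebook with unit directions $u_j$ and radius $s$ has $F=n-2s\mu+s^2$, where $\mu=\mathbb E\max_j\langle X,u_j\rangle\ge0$. The best radius is $s=\mu$, and then $n-\mu^2=F\ge nD$. The best radius thus meets the constraint with $t=0$, which gives the middle inequality. ∎

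## III. A Lower Bound on the Cost of Bounded Codewords

We improve an arbitrary bounded codebook by deleting some codewords and using them on source vectors of large norm. The first two subsections estimate the effects of these operations.

### A. The Probability Covered by One Codeword

Put $\delta_\ell=De^{(2\ell+\ln n)/n}$. Define the level $L_y(x)$ as the value of $\ell$ for which $\|x-y\|^2=\delta_\ell\|x\|^2$, and let $L(x)=\min_{y\in\mathcal Y}L_y(x)$. Let $\pi(\alpha,\ell)$ be the probability that $L_y(x)\le\ell$ when $\|y\|^2/\|x\|^2=\alpha$ and one of the two vectors has a uniformly random direction.

**Theorem 2.** There is $\eta\in(0,\frac12)$ such that the following hold for $|\ell|\le\eta n$.

(a) If $|\alpha-1+D|\le3\eta$ and $s=(1-\delta_\ell-\alpha)^2/(4\alpha\delta_\ell)$, then
$$c\,e^{\ell-ns}\le Q\,\pi(\alpha,\ell)\le C\,e^{\ell-ns/2}.$$

(b) The function $\pi(\cdot,\ell)$ is nondecreasing on $[0,1-\delta_\ell]$, and $Q\pi(\alpha,\ell)\le Ce^\ell$ for all $\alpha\ge0$.

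(c) If $\|x\|^2\ge n/2$, lowering $L(x)$ from at least $\ell+1$ to at most $\ell$ lowers $r(x)^2$ by at least $D/2$.

*Proof.* The event $L_y(x)\le\ell$ says that the cosine between $x$ and $y$ is at least $b=(1-\delta_\ell+\alpha)/(2\sqrt\alpha)$. Direct calculation gives $1-b^2=\delta_\ell(1-s)$.

For small $\eta$, in the range of (a), we have $s\le\frac12$ and $b$ stays in a compact subset of $(0,1)$. The cap estimate (A4) gives
$$Q\pi\asymp Qn^{-1/2}\delta_\ell^{n/2}(1-s)^{n/2}\asymp e^\ell(1-s)^{n/2},$$
which proves (a).

As a function of $\alpha$, the threshold $b$ decreases up to $1-\delta_\ell$ and increases afterwards. For small $\eta$ this point lies in the range of (a), which proves (b).

For (c), $(\delta_{\ell+1}-\delta_\ell)\|x\|^2\ge\delta_\ell\ge D/2$. ∎

### B. A Bound on Deletion Based on Ordered Statistics

Let $r_2(x)$ be the second smallest distance from $x$ to a codeword, and put $\Gamma=r_2^2-r^2$. Deleting $y_j$ raises $F$ by $\Lambda_j=\mathbb E[\Gamma;X\in\mathcal R_j]$.

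**Theorem 3.** Every finite codebook with $F(\mathcal Y)\le\frac{1+D}2n$ satisfies $\mathbb E\Gamma^2\le C$. In particular, $\min_j\Lambda_j\le C/|\mathcal Y|$.

*Proof.* Fix $\theta$ with $\sqrt{(1+D)/2}<\theta<1$, and put $s_0=(1-\theta)/2$. By (A1), the set
$$T=\{x:r(x)\le\sqrt n,\ \|x\|\,r(x)\le\theta n\}$$
has probability at least $1-e^{-cn}$. For $0<s\le s_0$, let $T_s=T\cap\{\Gamma>16sn\}$. Map $x\in T_s\cap\mathcal R_j$ to $x'=x+sz$, where $z=x-y_j$.

For $k\ne j$ and $b=y_k-y_j$,
$$\|x'-y_k\|^2-\|x'-y_j\|^2=\|b\|^2-2(1+s)\langle z,b\rangle\ge(1+s)\Gamma(x)-s\|b\|^2.$$
The middle expression is positive if $\|b\|>4\sqrt n$, and the last is positive otherwise. So $y_j$ is the unique nearest codeword of $x'$, and the map is injective.

Its Jacobian is $(1+s)^n$, and $p(x')\ge p(x)e^{-s\theta n-s^2n/2}$. The image has probability at most one, so
$$\mathbb P(T_s)\le e^{-ns(1-\theta-s)}\le e^{-s_0sn}.$$
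Integrating this tail shows that $T\setminus T_{s_0}$ contributes at most $C$ to $\mathbb E\Gamma^2$.

The complement of $T\setminus T_{s_0}$ has probability at most $e^{-cn}$. The function $r_2$ is 1-Lipschitz and is at most $3\sqrt n$ on $T\setminus T_{s_0}$, so (A1) gives $\mathbb Er_2^8\le Cn^4$. By Cauchy–Schwarz, the complement contributes $o(1)$. Finally, $\sum_j\Lambda_j=\mathbb E\Gamma$. ∎

### C. The Lower Bound

**Theorem 4.** If $R>R_c$, then $\Pi_n(t)\ge\frac cn e^{-Ct^2/n}$ for $0\le t\le cn$.

*Proof.* Since $D<1/3$, we can fix constants
$$\tfrac14<\beta_0<\beta_1<\beta_2<\beta:=\frac{1-D}{8D}.$$
Let $K$ be a large constant. Until the last line of the proof, no other constant depends on $K$. For $t\le n/K^2$ and $n\ge K^4$, put
$$\tau=K\big(t/n+n^{-1/2}\big)\le2/K,\qquad m=n\tau^2\ge K^2,\qquad\ell=\beta_2m.$$

Let $\mathcal Y$ satisfy the norm constraint. We may assume $|\mathcal Y|=Q$, by adding points, and $F(\mathcal Y)\le F_n+1$, since otherwise there is nothing to prove.

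*Step 1: a poorly covered shell.* Let $S=\{x:n\tau\le\|x\|^2-n\le n\tau+\sqrt n\}$. By (A3), for large $K$,
$$\mathbb P(S)\ge c\,e^{-m(1+1/K)^2/4}\ge e^{-\beta_0m}.$$
For $x\in S$ and $y\in\mathcal Y$,
$$\frac{\|y\|^2}{\|x\|^2}\le\bar\alpha:=\frac{1-D+t/n}{1+\tau}=1-D-(1-D)\tau+O(\tau/K).$$
Also $\delta_{\ell+1}=D+O(\tau/K)$, so $\bar\alpha<1-\delta_{\ell+1}$. Conditioning on $\|X\|$ and using the union bound with Theorem 2(a) and (b),
$$\mathbb P(L\le\ell+1\mid S)\le Q\pi(\bar\alpha,\ell+1)\le C\exp\big(\beta_2m-\beta m(1-O(1/K))\big)\le\tfrac12.$$
Hence $S'=S\cap\{L>\ell+1\}$ has probability at least $\frac12e^{-\beta_0m}$.

*Step 2: deletion.* Let $N=\lceil Qe^{-\beta_1m}\rceil$. Since $K^2\le m\le4n/K^2$, for large $K$ we have $N\le2Qe^{-\beta_1m}\le Q/2$. Delete $N$ codewords one at a time using Theorem 3. The accumulated cost is at most $Ce^{-\beta_1m}\le1$, so the hypothesis of that theorem holds at every step. Deletion does not decrease $L$.

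*Step 3: insertion.* Add $N$ independent points, uniform on the sphere of squared radius $n(1+\tau)(1-\delta_\ell)$. For $x\in S$, their ratio $\alpha$ is within $n^{-1/2}$ of $1-\delta_\ell$. Theorem 2(a) gives
$$N\pi(\alpha,\ell)\ge c\,e^{(\beta_2-\beta_1)m}\ge1.$$
So each $x\in S'$ is brought to level at most $\ell$ with probability at least $1-e^{-1}$. By Theorem 2(c), the expected saving is at least $ce^{-\beta_0m}$.

The new codebook has at most $Q$ points. For large $K$, therefore,
$$F(\mathcal Y)-F_n\ge ce^{-\beta_0m}-Ce^{-\beta_1m}\ge\tfrac c2e^{-\beta_0m}.$$
Fix such a $K$ and use $m\le2K^2(1+t^2/n)$. ∎

*Remark 1.* The shell has probability about $e^{-m/4}$, while improving its coverage takes a fraction of about $e^{-m(1-D)/(8D)}$ of the codewords. These exponents agree at $D=1/3$.

## IV. Upper Bounds on the Cost of Bounded Codewords

Throughout this section the codebook is optimal and unbounded.

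### A. An Upper Bound for All Rates

**Theorem 5.** For every $R>0$ and $0\le t\le n$, we have $\Pi_n(t)\le\frac Cne^{-ct^2/n}$.

*Proof.* Put $W=(1-D)\xi-2DG$ and $\omega(u)=\min(u^2/n,u)$. By (1) and (A2), for $u\ge0$,
$$\mathbb P(W>u)\le\mathbb P(\xi>u/2)+\mathbb P(-G>u/4)\le Ce^{-c\omega(u)}.$$
By (3), $A-R_m^2=\mathbb E[W-t\,|\,Y]$. Jensen's inequality and $\omega(t+u)\ge t^2/n+\omega(u)$ give
$$\mathbb E(A-R_m^2)_+^2\le\int_0^\infty2u\,\mathbb P(W>t+u)\,du\le Cne^{-ct^2/n}.$$
Now apply (4). ∎

### B. More Properties of Optimal Codebooks

To improve this bound at low rates, we need the following facts. They are proved in Section VII.

**Theorem 6.** For every $R>0$, an optimal codebook satisfies

(a) $\mathbb E\exp\big(c\,|G-\tfrac12\ln n|\big)\le C$;

(b) $\Lambda_j\ge c/Q$, $\ \|y_j-y_k\|\ge c$ and $\|y_j\|^2\le Cn$ for all $j\ne k$.

Write $a=A-\mathbb EA$, $a_j=A_j-\mathbb EA$ and $g=G-\mathbb EG$. By (3) and Theorem 6,
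$$\mathbb EA=n(1-D)-D\ln n+O(1),\qquad a=\mathbb E[(1-D)\xi-2Dg\,|\,Y],\qquad|a|\le Cn.\tag{5}$$
In particular, $\operatorname{Var}A\le Cn$ at every rate.

### C. Optimality Conditions on the Region Boundaries

For $j\ne k$, let $w_{jk}$ be the measure on the facet $\mathcal R_j\cap\mathcal R_k$ with density $p(x)/\|y_j-y_k\|$ relative to $(n-1)$-dimensional area. Write $|w_{jk}|$ for its mass. For a locally Lipschitz field $\phi$ whose values and derivatives grow at most polynomially, the divergence theorem gives
$$\int_{\mathcal R_j}\big(\operatorname{div}\phi-\langle x,\phi\rangle\big)p\,dx=\sum_{k\ne j}\int\langle\phi,y_k-y_j\rangle\,dw_{jk}.\tag{6}$$
On this facet,
$$\langle x,y_k-y_j\rangle=\tfrac12(A_k-A_j),\qquad\langle x-y_j,y_k-y_j\rangle=\tfrac12\|y_k-y_j\|^2.\tag{7}$$

**Theorem 7.** Let $f_1,\dots,f_Q$ be real, and let $f$ be the random variable equal to $f_j$ when $Y=y_j$. Then
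$$\mathbb E[af]=\frac{1-D}2\sum_{j<k}|w_{jk}|(a_j-a_k)(f_j-f_k)-2D\,\mathbb E[gf],\tag{8}$$
$$\sum_{j<k}(f_j-f_k)^2\int\langle x-y_j,x-y_k\rangle\,dw_{jk}\le\mathbb E[f^2r^2],\tag{9}$$
$$\sum_{k\ne j}\int r^2\,dw_{jk}\le nP_j\quad\text{for every }j.\tag{10}$$

*Proof.* Taking $\phi=x$ in (6) gives $\mathbb E[\xi;X\in\mathcal R_j]=\frac12\sum_k|w_{jk}|(a_j-a_k)$. Multiply by $f_j$, sum over $j$, and use (5). This proves (8).

Next we derive the second-order condition (cf. [10]). For vectors $v_1,\dots,v_Q$, put $\psi_{jk}(x)=\langle x-y_j,v_j\rangle-\langle x-y_k,v_k\rangle$. We claim that
$$\sum_{j<k}\int\psi_{jk}^2\,dw_{jk}\le\sum_jP_j\|v_j\|^2.\tag{11}$$

Move each $y_j$ by $sv_j$, with $s>0$ small. With the old regions, (2) shows that this costs $s^2\sum_jP_j\|v_j\|^2$. In each facet choose a compact set $K_{jk}$ on which $y_j,y_k$ are the only nearest codewords. Such sets exhaust the facet up to a null set.

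Let $b=y_k-y_j$ and $x\in K_{jk}$. At the point $x+sub/\|b\|$, the new squared distance to codeword $j$ minus that to codeword $k$ equals
$$2s\big(u\|b\|-\psi_{jk}(x)\big)+O(s^2),$$
uniformly for bounded $u$. Reassign to the other codeword the points with $u$ between $0$ and $\psi_{jk}(x)/\|b\|$. This saves $s^2\int_{K_{jk}}\psi_{jk}^2dw_{jk}+O(s^3)$. For small $s$ the reassigned sets are disjoint. By optimality, the total saving cannot exceed the cost. Letting $s\to0$ and then enlarging the $K_{jk}$ proves (11).

Apply (11) with $v_j=f_je$, and sum over $e$ in an orthonormal basis:
$$\sum_{j<k}\int\|f_j(x-y_j)-f_k(x-y_k)\|^2dw_{jk}\le n\,\mathbb Ef^2.\tag{12}$$
Taking $f$ to be the indicator of one codeword gives (10).

For general $f$, the integrand in (12) equals
$$(f_j-f_k)^2\langle x-y_j,x-y_k\rangle+\tfrac12(f_j^2+f_k^2)\|y_j-y_k\|^2.$$
Taking $\phi=x-y_j$ in (6), and using (7) and the centroid condition, gives
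$$\tfrac12\sum_k|w_{jk}|\,\|y_j-y_k\|^2=\mathbb E[n-r^2;X\in\mathcal R_j].$$
Substituting these two identities in (12) gives (9). ∎

To use (9), we need a lower bound on the inner product in it. The next result is proved in Section VII.

**Theorem 8.** For every $R>0$ and $0<\epsilon<D^2$, there is $c_\epsilon>0$ such that, for large $n$, the facet measures split into nonnegative parts $w_{jk}=w'_{jk}+w''_{jk}$ as follows. The measure $w'_{jk}$ is carried by points where
$$r(x)^2\ge(D-\epsilon)n,\qquad\langle x-y_j,x-y_k\rangle\ge(D^2-\epsilon)n,$$
and $\sum_{j<k}\int(1+r^2)\,dw''_{jk}\le e^{-c_\epsilon n}$.

### D. An Improved Upper Bound for Low Rates

Let $A^*=n(1-D)-D\ln n$.

**Theorem 9.**

(a) If $R<R_c$, every optimal codebook satisfies $\mathbb E(A-A^*)^2\le C$. For every $u>0$, at most $CQ/u$ of its codewords have $|A_j-A^*|>u$. Moreover,
$$\Pi_n(0)\le\Pi_n^s\le C/n^2.$$

(b) If $R<1/2$, then $\mathbb Ee^{c|A-A^*|}\le C$, and $\Pi_n(t)\le Cn^{-2-c}e^{-ct}$ for all $t\ge0$.

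*Proof.* (a) Take $f=a$ in (9). Since $|a|\le Cn$, (A1) gives
$$\mathbb E[a^2r^2]\le(D+\epsilon)n\,\mathbb Ea^2+o(1).$$
On a facet, $|\langle x-y_j,x-y_k\rangle|\le r^2$. So the measures $w''_{jk}$ contribute $o(1)$, both to (9) and to the sum below. By Theorem 8,
$$\sum_{j<k}|w_{jk}|(a_j-a_k)^2\le\frac{D+\epsilon}{D^2-\epsilon}\,\mathbb Ea^2+o(1).$$
Insert this in (8) with $f=a$:
$$\mathbb Ea^2\le\frac{(1-D)(D+\epsilon)}{2(D^2-\epsilon)}\,\mathbb Ea^2+2D\sqrt{\mathbb Eg^2\,\mathbb Ea^2}+o(1).\tag{13}$$

As $\epsilon\to0$, the first coefficient tends to $(1-D)/(2D)$, which is less than one because $D>1/3$. Fix $\epsilon$ so that the coefficient is less than one. Theorem 6(a) gives $\mathbb Eg^2\le C$, so (13) yields $\mathbb Ea^2\le C$. The moment bound now follows from (5), and the bound on $\Pi_n^s$ from (4).

Let $\mathcal J=\{j:|A_j-A^*|>u\}$. By Theorems 6(b) and 3, Cauchy–Schwarz and Chebyshev's inequality,
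$$\frac{c|\mathcal J|}Q\le\sum_{j\in\mathcal J}\Lambda_j=\mathbb E\big[\Gamma;|A-A^*|>u\big]\le\frac Cu.$$

(b) Since $D>1/2$, fix $\epsilon$ with $(1-D)/(D-\epsilon)<1$. By (10) and Theorem 8,
$$\sum_k|w'_{jk}|\le\frac{P_j}{D-\epsilon}.$$
Take $f=\sinh(\lambda a)$ with $\lambda>0$. Because $\sinh$ is odd and increasing, $(a_j+a_k)(f_j+f_k)\ge0$. Equivalently,
$$(a_j-a_k)(f_j-f_k)\le2(a_jf_j+a_kf_k).$$
For small $\lambda$, the measures $w''_{jk}$ contribute at most $Cne^{C\lambda n-c_\epsilon n}=o(1)$ to (8). Hence
$$\mathbb E[af]\le\frac{1-D}{D-\epsilon}\,\mathbb E[af]+2D\,\mathbb E|gf|+o(1).$$
Thus $\mathbb E[af]\le C_1\mathbb E|gf|+1$, with $C_1$ independent of $\lambda$.

Where $|a|\ge2C_1|g|$, we have $C_1|gf|\le af/2$. Elsewhere, $|f|\le e^{2C_1\lambda|g|}$. Therefore
$$\mathbb E[af]\le2C_1\,\mathbb E\big[|g|e^{2C_1\lambda|g|}\big]+2.$$
By Theorem 6(a), this is bounded for a small fixed $\lambda$. So $\mathbb Ee^{\lambda|a|}\le C$.

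Finally, (5) gives $A-R_m^2=a-t-D\ln n+O(1)$. Since $u_+^2\le Ce^{\lambda u}$ for all real $u$, we obtain $\mathbb E(A-R_m^2)_+^2\le Cn^{-\lambda D}e^{-\lambda t}$. Apply (4). ∎

### E. Summary

For $R>R_c$, Theorem 4 together with (4) and (5) gives
$$\frac cn\le\Pi_n(0)\le\Pi_n^s\le\frac{\operatorname{Var}A}{n\,\mathbb EA}\le\frac Cn.$$
The two regimes therefore compare as follows.

| Quantity | $0<R<R_c$ | $R>R_c$ |
|---|---|---|
| Cost of the typical ball, $\Pi_n(0)$ | $O(n^{-2})$ | $\Theta(n^{-1})$ |
| Cost of a single sphere, $\Pi_n^s$ | $O(n^{-2})$ | $\Theta(n^{-1})$ |
| $\operatorname{Var}A$, for every optimal codebook | $O(1)$ | $\Theta(n)$ |

For fixed $k>1$, the smallest $t\ge0$ with $\Pi_n(t)\le n^{-k}$ is $\Theta(\sqrt{n\ln n})$ when $R>R_c$. It is $O(\ln n)$ when $R<1/2$.

## V. Conclusions

For the Gaussian source at a fixed rate above $\frac12\log_23$, confining the codewords to the typical ball costs order $1/n$, whatever codebook is used. Below this rate the cost is $O(n^{-2})$, because optimal unbounded codebooks already concentrate near one sphere.

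At $R=R_c$ we have only Theorem 5 and the bound $\operatorname{Var}A=O(n)$. We have no matching lower bound on the cost for $R<R_c$. It is also open whether the exponential bound of Theorem 9(b) extends to $1/2\le R<R_c$.

## VI. Appendix: Background Knowledge

We use the following standard facts. See [14] for (A1) and (A2), and [15] for (A4). Fact (A3) follows from Stirling's formula and $s-\ln(1+s)\le s^2/2$.

**(A1)** If $\varphi$ is 1-Lipschitz, then $\operatorname{Var}\varphi(X)\le1$ and $\mathbb P(|\varphi(X)-\mathbb E\varphi(X)|\ge u)\le2e^{-u^2/2}$. This applies to $\|x\|$, $r$ and $r_2$.

**(A2)** For $u\ge0$, $\ \mathbb P(|\xi|\ge u)\le2\exp\big(-\frac18\min(u^2/n,u)\big)$.

**(A3)** For $0\le s\le1$, the pdf of $\|X\|^2$ at $n(1+s)$ is at least $cn^{-1/2}e^{-ns^2/4}$.

**(A4)** If $U$ is uniform on the unit sphere, then $\mathbb P(U_1\ge b)\asymp n^{-1/2}(1-b^2)^{n/2}$, uniformly for $b$ in a compact subset of $(0,1)$. Here $\asymp$ means equality up to constant factors.

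## VII. Appendix: Proof of Theorems

### A. Proof of Theorem 6

Let $J(y)=\mathbb E\big(r(X)^2-\|X-y\|^2\big)_+$ be the gain from adding a point $y$. Deleting a codeword first can only increase this gain. So replacing $y_j$ by $y$ changes $F$ by at most $\Lambda_j-J(y)$. Optimality and Theorem 3 give
$$\sup_yJ(y)\le\min_j\Lambda_j\le C/Q.\tag{14}$$
We also note that $r(0)\le\mathbb Er(X)+\mathbb E\|X\|\le2\sqrt n$.

(a) Theorem 2(b) and the union bound give
$$\mathbb P(L\le-u)\le Ce^{-u},\qquad0\le u\le\eta n.\tag{15}$$

For the upper tail, let $Y'$ be uniform on the sphere of squared radius $n(1-D)$. Suppose $|\xi|\le v\le\eta n$ and $|\ell|\le\eta n$. Then $\alpha=\|Y'\|^2/\|X\|^2$ is within $2v/n$ of $1-D$, and $|\delta_\ell-D|\le C(|\ell|+\ln n)/n$. Theorem 2(a) and (c) give
$$\mathbb EJ(Y')\ge\frac cQ\,e^{\ell-C(v^2+\ell^2)/n}\,\mathbb P\big(L\ge\ell+1,\ |\xi|\le v\big).\tag{16}$$

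Take $0\le\ell\le c_0n$ and $v=\sqrt{c_0n\ell}$, with $c_0\le\eta$ so small that the exponent is at least $\ell/2$. Then (14) and (A2) give $\mathbb P(L\ge\ell+1)\le Ce^{-c\ell}$. With (15), this shows that
$$\mathbb P(|L|>u)\le Ce^{-cu},\qquad0\le u\le cn.$$

By definition, $G=\frac12\|X\|^2\big(e^{(2L+\ln n)/n}-1\big)$. If $1\le u\le cn$, $|L|\le u$ and $|\xi|\le\sqrt{nu}$, expanding the exponential gives
$$\big|G-\tfrac12\ln n\big|\le u+\sqrt{u/n}\,(u+\ln n)+\frac{C(u+\ln n)^2}n\le Cu.$$
Using (A2) again, there is $c_1>0$ with $\mathbb P(|G-\frac12\ln n|>u)\le Ce^{-cu}$ for $0\le u\le c_1n$.

It remains to treat the event $|G-\frac12\ln n|>c_1n$, which has probability at most $Ce^{-cn}$. Since $r(x)\le\|x\|+2\sqrt n$, we have $|G-\frac12\ln n|\le C(n+\|X\|^2)$ everywhere. By Cauchy–Schwarz, this event contributes at most $Ce^{C\lambda n-cn}$ to $\mathbb Ee^{\lambda|G-\frac12\ln n|}$ when $\lambda$ is small. A small fixed $\lambda$ proves (a).

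(b) In (16), take $\ell=-K$ and $v=K\sqrt n$. By (15) and (A2), a large constant $K$ makes the probability at least $\frac12$. So $\sup J\ge c/Q$. Deleting $y_j$ costs no more than assigning all of $\mathcal R_j$ to $y_k$. Hence (14) and the centroid condition give
$$c/Q\le\Lambda_j\le P_j\|y_j-y_k\|^2\qquad(k\ne j).\tag{17}$$

We next bound $P_j$. A ball of squared radius $\rho$ has volume at most $(2\pi e\rho/n)^{n/2}$. For $\rho=nD/e$, its probability is therefore at most $D^{n/2}\le1/Q$. So the part of $\mathcal R_j$ where $\|x-y_j\|^2\ge nD/e$ has probability at least $P_j-1/Q$.

Add the point $y_j+U$, with $U$ uniform on the unit sphere. At each $x$ in that part, the expected gain is $\mathbb E(2\langle x-y_j,U\rangle-1)_+\ge c$, because $\sqrt n\,U_1$ converges in law to $\mathcal N(0,1)$. By (14), $c(P_j-1/Q)\le C/Q$. Thus $P_j\le C/Q$, and (17) gives $\|y_j-y_k\|\ge c$.

Finally, Jensen's inequality on $\mathcal R_j$ gives
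$$P_je^{A_j}\le\mathbb Ee^{\langle X,y_j\rangle}=e^{A_j/2}.$$
Suppose $A_j>4n$. Apply (17) with a codeword $y_k$ of norm at most $2\sqrt n$, which exists because $r(0)\le2\sqrt n$. We obtain $c/Q\le4A_je^{-A_j/2}$, and hence $A_j\le Cn$. ∎

### B. Proof of Theorem 8

Call $x$ *regular* if $|r(x)^2-nD|\le\epsilon n/2$ and any two codewords $y,y'$ within distance $r(x)+2$ of $x$ satisfy
$$\langle x-y,x-y'\rangle\ge(D^2-\epsilon/2)n.$$
Constants in this proof may depend on $\epsilon$.

*Step 1: irregular points have probability at most $e^{-cn}$.* Suppose not. Then, along a sequence of optimal codebooks with $n\to\infty$, they have probability $e^{-o(n)}$. By (A1) and $F_n=nD+o(n)$, they contain a set $B$ of probability $e^{-o(n)}$ on which $\|x\|^2=n+o(n)$ and $r(x)^2=nD+o(n)$ uniformly.

Let $\tilde X$ be $X$ conditioned on $B$. Let $Y_1,Y_2$ be the first pair of codewords violating the inner-product condition at $\tilde X$. Write $[U,V]=\mathbb E\langle U,V\rangle/n$ and $[U]=[U,U]$. With entropies in nats,
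$$h(\tilde X)=\tfrac n2\ln(2\pi e)+o(n),\qquad[\tilde X]=1+o(1),\qquad[\tilde X-Y_i]=D+o(1).$$

For every real $b$, the Gaussian maximum-entropy bound gives
$$h(\tilde X)\le\ln Q+\tfrac n2\ln\big(2\pi e[\tilde X-bY_i]\big).$$
So $[\tilde X-bY_i]\ge D-o(1)$ uniformly in $b$, and $b=1$ minimizes this quadratic to within $o(1)$. Since $[Y_i]$ is bounded, it follows that $[\tilde X-Y_i,Y_i]=o(1)$. Thus $[Y_i]$ and $[\tilde X,Y_i]$ both equal $1-D+o(1)$.

The violated condition now gives $[Y_1,Y_2]\le(1-D)^2-\epsilon/2+o(1)$. Put
$$\kappa=\frac{1-D}D,\qquad V=\frac{Y_1+Y_2}{2(1-D)}-\tilde X.$$
Then $[V,\tilde X]=o(1)$ and
$$[V]\le\frac1{2\kappa}-\frac{\epsilon}{4(1-D)^2}+o(1).$$
Hence, for large $n$, $[V]\le1/\kappa'$ for some constant $\kappa'>2\kappa$.

Following Ozarow [11], let $X'=\tilde X+\sqrt s\,Z$, where $s>0$ is fixed and $Z\sim\mathcal N(0,I_n)$ is independent of $\tilde X$. Put $\mu=1+1/s$. The entropy power inequality and the maximum-entropy bound [13] give $h(X')=\frac n2\ln(2\pi e(1+s))+o(n)$. Since $[X'-Y_i]=D+s+o(1)$,
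$$H(Y_i|X')=H(Y_i)-h(X')+h(X'|Y_i)\le\frac n2\ln\frac{D+s}{D(1+s)}+o(n)=\frac n2\ln\Big(1+\frac\kappa\mu\Big)+o(n).\tag{18}$$

In the other direction,
$$h(\tilde X|X')=h(\tilde X)+h(\sqrt sZ)-h(X')=\tfrac n2\ln(2\pi e/\mu)+o(n).$$
The vector $\big(X'/s+\kappa'(\tilde X+V)\big)/(\mu+\kappa')$ is a function of $(X',Y_1,Y_2)$. As an estimate of $\tilde X$, its error is
$$\frac{-\tilde X+Z/\sqrt s+\kappa'V}{\mu+\kappa'},$$
whose mean square per sample is at most $1/(\mu+\kappa')+o(1)$. Therefore
$$H(Y_1,Y_2|X')\ge h(\tilde X|X')-h(\tilde X|X',Y_1,Y_2)\ge\frac n2\ln\Big(1+\frac{\kappa'}\mu\Big)-o(n).\tag{19}$$

By subadditivity of entropy, (18) and (19) imply $1+\kappa'/\mu\le(1+\kappa/\mu)^2$. That is, $\kappa'\le2\kappa+\kappa^2/\mu$. This is false for small $s$, which completes Step 1.

*Step 2: transfer to the facets.* Let $\chi(x)$ be the minimum of $1$ and the distance from $x$ to the regular set. Let $w'_{jk}$ and $w''_{jk}$ be the restrictions of $w_{jk}$ to $\{\chi<1\}$ and $\{\chi=1\}$.

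Suppose $x\in\mathcal R_j\cap\mathcal R_k$ is within distance $1$ of a regular point $x_0$. Then $y_j$ and $y_k$ are within distance $r(x_0)+2$ of $x_0$. Passing from $x_0$ to $x$ changes $r^2$ and the inner product by $O(\sqrt n)$. This gives the required properties of $w'_{jk}$.

For $w''_{jk}$, apply (6) with
$$\phi(x)=\chi(x)\big(1+\|x-y_j\|^2\big)(x-y_j),$$
and sum over $j$. The function $\chi$ is 1-Lipschitz, and both $\chi$ and $\nabla\chi$ vanish almost everywhere on the regular set. Using (7),
$$\sum_{j<k}\|y_j-y_k\|^2\int\chi\,(1+r^2)\,dw_{jk}\le C\,\mathbb E\big[(n+\|X\|^2+r^2)^2;\ X\text{ irregular}\big].$$
By Cauchy–Schwarz and Step 1, the right side is at most $Cn^2e^{-cn}$. Theorem 6(b) gives $\|y_j-y_k\|\ge c$, which completes the proof. ∎
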